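\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assump}{Assumption}
\newtheorem{rmq}{Remark}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbf{E}}
\def\ve{\varepsilon}
\def\bK{\mathbf{K}}
\def\bC{\mathbf{C}}
\def\cX{\mathcal{X}}
\def\cO{\mathcal{O}}
\def\Wh{\widehat{W}}

\title{Linear Time Sinkhorn with Positive Features:\\ a Telescoping Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scetbon and Cuturi showed that Sinkhorn's algorithm, run on positive random features, approximates the entropic transport cost in time linear in the number of points. Their proof imports a convergence rate for the algorithm, whose usual derivation goes through Pinsker's inequality and a quadratic recursion. We give a short proof of their theorem, this rate included. We normalize the optimal scaling so that it lies above the iterates. Two uses of $e^x\geq 1+x$ then bound the error of each iteration by the decrease of a squared distance, and the errors telescope. Both bounds on the number of features come from one application of Hoeffding's inequality. Our statement has explicit constants and holds for all values of the parameters. The printed one needs some normalizations and a correction to its smoothness assumption, and we show by counterexamples that it is false without them.
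\end{abstract}

\section{Introduction}
Entropic regularization reduces optimal transport (OT) between two measures on $n$ points to the scaling of a positive $n\times n$ matrix, which Sinkhorn's algorithm carries out with $\cO(n^2)$ operations per iteration~\cite{cuturi,cot}. Scetbon and Cuturi~\cite{sc} proposed to approximate this matrix by inner products of $r$ positive random features, which brings the cost of an iteration down to $\cO(nr)$. Their main result~\cite[Theorem 3.1]{sc} bounds the number of iterations and the number of features needed to estimate the regularized cost within $\delta$. We simplify the proof of both bounds.

\textbf{Counting iterations through the marginals.} For the number of iterations, \cite{sc} quotes the $\cO(1/t)$ rate of Dvurechensky, Gasnikov and Kroshnin~\cite{dgk}, which builds on~\cite{awr}. This rate was freed from its dependence on the weights in~\cite{chizat} and extended in~\cite{gn,peyre26,wang}. The shortest proof that we know is the one presented in~\cite[\S2.1]{wang}, after~\cite{dgk}. It has five steps. One bounds the oscillation of all the iterates. One bounds the dual gap by the violation of the marginals, using convexity and H\"older's inequality. One identifies the progress of an iteration with a relative entropy. Pinsker's inequality links the last two quantities. Finally one solves the resulting quadratic recursion. L\'eger's interpretation of the algorithm as a mirror descent~\cite{leger} gives a different argument, but its rate concerns the marginals and not the cost.

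\textbf{Counting features through a net.} For the number of features, \cite{sc} uses a union bound over the entries and, separately, adapts the net argument of~\cite{rr}. The latter requires moment computations for the gradient of a ratio of kernels, a tail bound on a random Lipschitz constant and an optimization of the radius of the net. The error on the kernel is then carried over to the cost by comparing two dual objectives at their respective maximizers.

\textbf{Contributions.} \textit{(i)} We replace the five steps above by one telescoping inequality (Proposition~\ref{prop:sink}). It has the same shape as the classical estimate for the proximal point method~\cite{guler}, and relies on the well-known fact that Sinkhorn's iteration preserves order. To our knowledge the inequality is new, and it is the main simplification. \textit{(ii)} We obtain both bounds on $r$ from a single argument (Proposition~\ref{prop:feat}), and pass to the cost in one line. The tools here are known: bracketing, as in~\cite[Theorem 19.4 and Example 19.7]{vdv}, and the stability of the cost with respect to the logarithm of the kernel, used for approximate kernels in~\cite{abrn,peyrebook}. \textit{(iii)} We identify the corrections that the printed statement requires (\S\ref{sec:compare}). From the literature the proof takes only the duality recalled in \S\ref{sec:rot}, Hoeffding's inequality and the covering number of a Euclidean ball.

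\paragraph{Notations.} The set $\cX\subset\RR^d$ is compact and $D=\sup_{x,y\in\cX}\|(x,y)\|>0$, where $\|\cdot\|$ is the Euclidean norm. We compare $\mu=\sum_{i=1}^n a_i\delta_{x_i}$ and $\nu=\sum_{j=1}^n b_j\delta_{y_j}$, two probability measures on $\cX$ with $n\geq2$ and positive weights, and we write $\iota=\min_{i,j}(a_i,b_j)$. Logarithms, quotients and inequalities between vectors are entrywise. For a matrix, $\|\bC\|_\infty=\max_{i,j}|C_{ij}|$.

\section{Regularized Transport and Sinkhorn's Algorithm}\label{sec:rot}
\paragraph{Primal Formulation.} Let $\ve>0$, let $c$ be a cost, and set $\bC=[c(x_i,y_j)]_{ij}$ and $\bK=\exp(-\bC/\ve)$ entrywise. In the normalization of~\cite{sc}, the regularized cost is
\begin{equation}\label{eq:primal}
W_{\ve,c}=\min_{P}\ \ve\sum_{i,j}P_{ij}\log\frac{P_{ij}}{K_{ij}},
\end{equation}
where $P$ ranges over the couplings, that is, the nonnegative matrices with row sums $a$ and column sums $b$.

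\paragraph{Dual Formulation.} For positive vectors $u,v$ let $F(u,v)=a^T\log u+b^T\log v-u^T\bK v+1$. Lagrange duality~\cite[Propositions 4.3 and 4.4]{cot} provides positive vectors $u^\star,v^\star$ such that
\begin{equation}\label{eq:dual}
u^\star=\frac{a}{\bK v^\star},\qquad v^\star=\frac{b}{\bK^Tu^\star},\qquad
W_{\ve,c}=\ve\max F=\ve\,(a^T\log u^\star+b^T\log v^\star).
\end{equation}
For any $\lambda>0$, the pair $(\lambda u^\star,v^\star/\lambda)$ has the same properties.

\paragraph{Sinkhorn Iterations.} From any positive $u^0$, the algorithm computes for $t\geq1$
\begin{equation}\label{eq:sink}
v^{t}=\frac{b}{\bK^Tu^{t-1}},\qquad u^{t}=\frac{a}{\bK v^{t}},\qquad
\Wh^{\,t}_{\ve,c}=\ve\,(a^T\log u^t+b^T\log v^t).
\end{equation}
Each update maximizes $F$ in one of its arguments, and $\Wh^{\,t}_{\ve,c}=\ve F(u^t,v^t)$ because $(u^t)^T\bK v^t=1$. The errors $W_{\ve,c}-\Wh^{\,t}_{\ve,c}$ are therefore nonnegative and nonincreasing in $t$.

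\section{Guarantees for Sinkhorn with Positive Features}
Let $\rho$ be a probability measure on a space $\mathcal U$, and let $\varphi:\cX\times\mathcal U\to(0,\infty)^p$ be square integrable in its second argument. For $\theta=(\omega_1,\dots,\omega_r)\in\mathcal U^r$, define
\[
k(x,y)=\EE_{\omega\sim\rho}\,\varphi(x,\omega)^T\varphi(y,\omega),\qquad
k_\theta(x,y)=\frac1r\sum_{l=1}^r\varphi(x,\omega_l)^T\varphi(y,\omega_l).
\]
The associated costs are $c=-\ve\log k$ and $c_\theta=-\ve\log k_\theta$, with kernel matrices $\bK$ and $\bK_\theta$. As in~\cite{sc}, we treat $p$ as a constant. Since $\bK_\theta$ is the product of an $n\times pr$ and a $pr\times n$ matrix, one iteration on $\bK_\theta$ takes $\cO(nr)$ operations.

\subsection{Number of iterations and number of features}
\begin{assump}\label{as:1}
There is $\psi>0$ such that $\varphi(x,\omega)^T\varphi(y,\omega)\leq\psi\,k(x,y)$ for all $x,y\in\cX$ and $\omega\in\mathcal U$.
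\end{assump}
\begin{assump}\label{as:2}
There is a function $L$ with $\EE\,L(\omega)^2\leq V$ such that $\|\varphi(x,\omega)-\varphi(x',\omega)\|\leq L(\omega)\|x-x'\|$ for all $x,x'\in\cX$ and $\omega\in\mathcal U$.
\end{assump}
Assumption~\ref{as:1} is that of~\cite{sc}, and taking expectations shows that $\psi\geq1$. Assumption~\ref{as:2} is the corrected form of their second assumption. It serves only to make $r$ independent of $n$. We set
\[
Q_\theta=-\log\min_{i,j}k_\theta(x_i,y_j),\qquad
S(\bK)=\log\frac{\max_{i,j}K_{ij}}{\min_{i,j}K_{ij}},\qquad
B=\psi\,e^{\|\bC\|_\infty/\ve}(1+VD^2).
\]
Given $\gamma\in(0,1)$, we let
\begin{equation}\label{eq:N}
N=n^2\ \text{ under Assumption~\ref{as:1} alone},\qquad
N=\min\big(n^2,(5B/\gamma)^{4d}\big)\ \text{ under both assumptions}.
\end{equation}
The following is the theorem of Scetbon and Cuturi with explicit constants. It is proved in Appendix~\ref{app:thm}.

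\begin{thm}\label{thm:main}
Let $\ve,\delta>0$ and $r\geq1$, and run \eqref{eq:sink} on $\bK_\theta$ from any positive vector.
\begin{enumerate}
\item[(i)] For every $\theta$ and every integer $t>1+4\ve S(\bK_\theta)^2/\delta$, we have $|W_{\ve,c_\theta}-\Wh^{\,t}_{\ve,c_\theta}|\leq\delta/2$. This accuracy is thus reached in $\cO\big(nr+\frac{n\ve r}{\delta}S(\bK_\theta)^2\big)$ operations.
\item[(ii)] Suppose that Assumption~\ref{as:1} holds. Let $\tau\in(0,1)$, $\gamma=\delta/(2\ve+\delta)$ and
\begin{equation}\label{eq:r}
r\geq\frac{2\psi^2}{\gamma^2}\log\frac{2N}{\tau}.
\end{equation}
If $\omega_1,\dots,\omega_r$ are independent with law $\rho$, then with probability at least $1-\tau$,
\[
Q_\theta\leq\frac{\|\bC\|_\infty}{\ve}+\log\Big(1+\frac{\delta}{2\ve}\Big),\qquad
S(\bK_\theta)\leq\frac{2\|\bC\|_\infty}{\ve}+\log\Big(1+\frac\delta\ve\Big),
\]
and $|W_{\ve,c}-\Wh^{\,t}_{\ve,c_\theta}|\leq\delta$ for every $t$ as in (i).
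\end{enumerate}
\end{thm}

The bound on $S(\bK_\theta)$ lets one fix the number of iterations in advance. One may also stop when the marginals are accurate enough, at the same cost (Appendix~\ref{app:stop}).

The theorem rests on two propositions, proved in Appendices~\ref{app:sink} and~\ref{app:feat}. The first one bounds the sum of all the errors, which is more than a rate $\cO(1/t)$ would give.

\begin{prop}\label{prop:sink}
For every matrix $\bK=\exp(-\bC/\ve)$ with positive entries and every positive $u^0$,
\[
\sum_{t\geq2}\big(W_{\ve,c}-\Wh^{\,t}_{\ve,c}\big)\leq2\ve\,S(\bK)^2.
\]
\end{prop}

\begin{prop}\label{prop:feat}
Suppose that Assumption~\ref{as:1} holds, let $\gamma\in(0,1)$ and let $N$ be as in \eqref{eq:N}. If $\omega_1,\dots,\omega_r$ are independent with law $\rho$, then
\[
\mathbb P\Big(\max_{i,j}\Big|\frac{k_\theta(x_i,y_j)}{k(x_i,y_j)}-1\Big|>\gamma\Big)\leq2N\exp\Big(-\frac{r\gamma^2}{2\psi^2}\Big).
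\]
\end{prop}

\subsection{Recovering the printed statement}\label{sec:compare}
Theorem 3.1 of~\cite{sc} asserts the same accuracies $\delta/2$ and $\delta$, with $\cO\big(\frac{n\ve r}{\delta}[Q_\theta-\log\iota]^2\big)$ operations, with the bound $Q_\theta\leq\ve^{-1}\|\bC\|_\infty^2+\log(2+\delta/\ve)$, and with $r$ at least a universal constant times
\begin{equation}\label{eq:printed}
\frac{\psi^2}{\delta^2}\min\Big(\frac{d\|\bC\|_\infty^2}{\ve}+d\log\frac{\psi VD}{\tau\delta},\ \log\frac n\tau\Big).
\end{equation}
These expressions do not scale correctly under changes of units, so they presuppose normalizations. Under those normalizations, each follows from Theorem~\ref{thm:main}.
\begin{itemize}
\item \emph{Operations.} If the entries of $\bK_\theta$ are at most $1/\iota$, in particular if $c_\theta\geq0$, then $S(\bK_\theta)\leq Q_\theta-\log\iota$. This gives the printed count. Our additional term $nr$ is the cost of reading the features.
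\item \emph{The bound on $Q_\theta$.} It follows from (ii) when $\|\bC\|_\infty\geq1$.
\item \emph{The second entry of \eqref{eq:printed}.} If $\ve,\delta\leq1$ then $1/\gamma\leq3/\delta$. Moreover $\log(2n^2/\tau)\leq3\log(n/\tau)$. Only Assumption~\ref{as:1} is used.
\item \emph{The first entry of \eqref{eq:printed}.} If also $V,D,\|\bC\|_\infty\geq1$, then $5\psi(1+VD^2)/\gamma\leq30(\psi VD/\delta)^2$. Under Assumption~\ref{as:2}, $\log(2N/\tau)$ is therefore at most $19$ times that entry.
\end{itemize}
Appendix~\ref{app:norm} shows that the printed statement fails without these normalizations. Theorem~\ref{thm:main} needs none of them.

\begin{rmq}[The Smoothness Assumption.]\label{rmq:smooth}
The second assumption of~\cite{sc} asks that $k\geq\kappa>0$, which we do not need, and that $\sup_x\EE\|\nabla_x\varphi(x,\omega)\|^2\leq V$. Their proof, however, applies Markov's inequality to a supremum of gradients, which calls for the supremum inside the expectation, and identifies this supremum with a Lipschitz constant, which calls for a convex domain. The condition $\EE\sup_x\|\nabla_x\varphi(x,\omega)\|^2\leq V$ on a convex set containing $\cX$ implies Assumption~\ref{as:2}. A correction is unavoidable: with the supremum outside, the first entry of \eqref{eq:printed} does not suffice, even for smooth features on a cube and under all the normalizations above (Appendix~\ref{app:counter}).
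\end{rmq}

\paragraph{Gaussian kernel.} The main example of~\cite{sc} satisfies the corrected assumption. There $\cX$ is the centered ball of radius $R$, $\rho$ is Gaussian, $k(x,x)=1$, and $\varphi(x,\omega)$ is $\exp(-2\|x-\omega\|^2/\ve)$ times a function of $\omega$. Assumption~\ref{as:1} gives $\varphi\leq\sqrt\psi$. One can thus take $L(\omega)=4\sqrt\psi\,(R+\|\omega\|)/\ve$, which is square integrable.

\appendix
\section*{Supplementary materials}
\paragraph{Outline.} Sec.~\ref{app:proofs} contains the whole proof of Theorem~\ref{thm:main}. Sec.~\ref{app:comp} is not used in that proof. It treats the usual stopping test and gives the counterexamples announced in \S\ref{sec:compare}.

\section{Approximation via Telescoping and Bracketing}\label{app:proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}
\begin{proof}
(i) The errors are nonnegative and nonincreasing. By Proposition~\ref{prop:sink} applied to $\bK_\theta$, the error at time $t\geq2$ is therefore at most $2\ve S(\bK_\theta)^2/(t-1)$.

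(ii) By Proposition~\ref{prop:feat} and \eqref{eq:r}, with probability at least $1-\tau$ we have $(1-\gamma)\bK\leq\bK_\theta\leq(1+\gamma)\bK$ entrywise. Since $\frac1{1-\gamma}=1+\frac{\delta}{2\ve}$ and $\frac{1+\gamma}{1-\gamma}=1+\frac\delta\ve$, this gives the bounds on $Q_\theta$ and $S(\bK_\theta)$, as well as $\|\log\bK_\theta-\log\bK\|_\infty\leq\frac{\delta}{2\ve}$. The objectives \eqref{eq:primal} for $\bK$ and $\bK_\theta$ thus differ by at most $\delta/2$ at every coupling, and so do their minima. Adding (i) completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sink}}\label{app:sink}
\begin{proof}
Let $S=S(\bK)$ and $h^t=\log(u^\star/u^t)$. For any positive $v$, two entries of $\bK v$ have ratio at most $e^S$. Hence two entries of $h^1=\log(\bK v^1/\bK v^\star)$ differ by at most $2S$, and we can rescale $(u^\star,v^\star)$ so that $0\leq h^1\leq2S$. By \eqref{eq:dual} and \eqref{eq:sink},
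\[
u^t\leq u^\star\ \Longrightarrow\ v^{t+1}\geq v^\star\ \Longrightarrow\ u^{t+1}\leq u^\star,
\]
so $h^t\geq0$ for all $t\geq1$.

Fix $t\geq1$. Write $u,h$ for $u^t,h^t$ and $u',v',h'$ for $u^{t+1},v^{t+1},h^{t+1}$, and let $g=\log(v^\star/v')$. The matrix $P_{ij}=u_iK_{ij}v'_j$ has column sums $b_j$ and row sums $a_iu_i/u'_i$, so the latter add up to $1$. From $x\leq e^x-1$ we get
\[
\sum_ia_i\frac{u_i}{u'_i}h'_i+b^Tg=\sum_{i,j}P_{ij}(h'_i+g_j)
\leq\sum_{i,j}\frac{u_i}{u'_i}\,u^\star_iK_{ij}v^\star_j-1=\sum_ia_i\frac{u_i}{u'_i}-1=0.
\]
Subtract the left side from $(W_{\ve,c}-\Wh^{\,t+1}_{\ve,c})/\ve=a^Th'+b^Tg$. As $1-u_i/u'_i=1-e^{h'_i-h_i}\leq h_i-h'_i$ and $h'_i\geq0$, we obtain
\[
\frac{W_{\ve,c}-\Wh^{\,t+1}_{\ve,c}}{\ve}\leq\sum_ia_i\Big(1-\frac{u_i}{u'_i}\Big)h'_i
\leq\sum_ia_i(h_i-h'_i)h'_i\leq\frac12\sum_ia_i\big(h_i^2-(h'_i)^2\big).
\]
The sum of the right sides over $t\geq1$ telescopes, and is at most $\frac12\sum_ia_i(h^1_i)^2\leq2S^2$.
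\end{proof}

\subsection{Proof of Proposition~\ref{prop:feat}}\label{app:feat}
We use two textbook facts. An average of $r$ independent variables with values in $[0,\psi]$ exceeds its mean by more than $s$ with probability at most $\exp(-2rs^2/\psi^2)$, and likewise for the lower deviation~\cite{hoeffding}. A ball of radius $D$ in $\RR^m$ can be partitioned into at most $(1+4D/s)^m$ sets of diameter at most $s$~\cite[Corollary 4.2.13]{vershynin}.

\begin{proof}
For a pair $z=(x_i,y_j)$ let $G_z(\omega)=\varphi(x_i,\omega)^T\varphi(y_j,\omega)$ and $Z_z=G_z/k(z)$. The variable $Z_z$ takes values in $[0,\psi]$ and has mean $1$, and its average over $\omega_1,\dots,\omega_r$ is $k_\theta(z)/k(z)$. Suppose that the pairs are split into at most $N$ groups $A$, each satisfying
\begin{equation}\label{eq:bracket}
\EE\Big[\max_{z\in A}Z_z-\min_{z\in A}Z_z\Big]\leq\gamma/2.
\end{equation}
Then $\max_AZ_z$ has mean at most $1+\gamma/2$ and $\min_AZ_z$ has mean at least $1-\gamma/2$. By Hoeffding's inequality, outside an event of probability $2N\exp(-r\gamma^2/(2\psi^2))$, every maximum has average at most $1+\gamma$ and every minimum has average at least $1-\gamma$. The claim follows, since each $Z_z$ lies between the two.

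Singletons satisfy \eqref{eq:bracket}, which settles the case $N=n^2$. Under Assumption~\ref{as:2} we can group nearby pairs instead. Let $\Lambda=\|\bC\|_\infty/\ve$, so that $e^{-\Lambda}\leq k(z)\leq e^\Lambda$. We have
\[
k(x_i,x_i)+k(y_j,y_j)=2k(x_i,y_j)+\EE\|\varphi(x_i,\omega)-\varphi(y_j,\omega)\|^2\leq2e^\Lambda+2VD^2,
\]
so Assumption~\ref{as:1} gives $\|\varphi\|\leq\sqrt{2B}$ at all the points $x_i$ and $y_j$. If $\|z-z'\|\leq s$, it follows that $|G_z-G_{z'}|\leq2\sqrt{2B}\,Ls$, and hence
\[
|Z_z-Z_{z'}|=\frac{|G_z-G_{z'}-Z_{z'}\,\EE(G_z-G_{z'})|}{k(z)}\leq2\sqrt{2B}\,e^\Lambda\big(L+\psi\sqrt V\big)s.
\]
Since $\EE L\leq\psi\sqrt V$ and $2D\sqrt V\leq1+VD^2$, the right side has mean at most $3B^2s/D$. Thus \eqref{eq:bracket} holds for groups of diameter at most $s=\gamma D/(6B^2)$. The pairs lie in a ball of radius $D$ in $\RR^{2d}$, so $(1+24B^2/\gamma)^{2d}\leq(5B/\gamma)^{4d}$ such groups suffice.
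\end{proof}

\section{Complements and Counterexamples}\label{app:comp}
\subsection{Stopping on the Marginals}\label{app:stop}
The pseudocode of~\cite{sc} stops when $e_t=\|b^t-b\|_1$ falls below a tolerance $\sigma$, where $b^t_j=v^t_j(\bK^Tu^t)_j$. Their proof, like ours, counts iterations. For completeness we check that the test gives the same guarantee with $\sigma=\delta/(2\ve S)$, where $S>0$ is any upper bound on $S(\bK)$. As the test concerns the marginals, we use here the two classical inequalities of~\cite{awr,dgk}.

Let $\Delta_t=(W_{\ve,c}-\Wh^{\,t}_{\ve,c})/\ve$. The function $F$ is concave in $(\log u,\log v)$, with gradient $(0,b-b^t)$ at $(u^t,v^t)$. The entries of $b-b^t$ sum to zero, and those of $\log(v^\star/v^t)=\log(\bK^Tu^{t-1}/\bK^Tu^\star)$ lie in an interval of length $2S$. Hence
\[
\Delta_t\leq(b-b^t)^T\log(v^\star/v^t)\leq Se_t,
\]
and the error on stopping is at most $\delta/2$. Next, Pinsker's inequality gives
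\[
e_t^2/2\leq b^T\log(b/b^t)=F(u^t,v^{t+1})-F(u^t,v^t)\leq\Delta_t-\Delta_{t+1}.
\]
If the test fails at all times up to $T$, then by Proposition~\ref{prop:sink},
\[
\frac{\sigma^2T(T-1)}4\leq\sum_{t=2}^T(t-1)(\Delta_t-\Delta_{t+1})\leq\sum_{t=2}^T\Delta_t\leq2S^2.
\]
The algorithm therefore stops within $2+3S/\sigma=2+6\ve S^2/\delta$ iterations.

\subsection{The Normalizations}\label{app:norm}
\paragraph{Size of the kernel.} Multiplying $\varphi$ by a constant leaves all the errors $W_{\ve,c_\theta}-\Wh^{\,t}_{\ve,c_\theta}$ unchanged, but can bring $Q_\theta-\log\iota$ arbitrarily close to $0$. The printed operation count therefore requires an upper bound on $\bK_\theta$.

\paragraph{Size of the cost.} Take constant features with $k=k_\theta=e^{-5}$, and $\ve=\delta=1/10$. Then $\|\bC\|_\infty=1/2$ and $Q_\theta=5$, while the printed bound on $Q_\theta$ is $5/2+\log3<5$.

\paragraph{Sizes of $\ve$, $\delta$, $V$ and $D$.} Let $0<\eta<1/2$ and $\varphi(x,\omega)=\omega$, with $\omega$ uniform on $\{\eta,1/2\}$. We can take $\psi=2$ and any $V,D>0$. The kernels are constant, so one iteration is exact and the error is $\ve|\log(k_\theta/k)|$. If $\delta$ is large, or if $VD$ is small, then \eqref{eq:printed} allows $r=1$ for $\tau=1/4$ and all $\eta$. With probability $1/2$ we then have $k_\theta=\eta^2$, and the error is unbounded as $\eta\to0$. If instead $\eta$ is fixed and $r$ is odd, then $k_\theta\neq k$ for every draw. The error is then unbounded as $\ve\to\infty$, although the second entry of \eqref{eq:printed} does not depend on $\ve$.

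\subsection{The Supremum Outside the Expectation}\label{app:counter}
We prove the last claim of Remark~\ref{rmq:smooth}. The features will nearly vanish on small holes, placed at $r$ different scales so that any $r$ of them have a hole in common.

Let $\cX=\mathcal U=[0,1]^3$, let $\rho$ be uniform, and take $p=1$, $\ve=\delta=1$ and $\tau=1/2$. Fix a smooth $\chi:\RR^3\to[0,1]$ equal to $1$ on $[-1,1]^3$ and to $0$ outside $[-2,2]^3$, and let $I=\int\|\nabla\chi\|^2$. Set $\ell_1=1/4$ and $\ell_{m+1}=\ell_m^4$. Given $r\geq1$ and $0<\eta<1/2$, define
\[
H_m(x)=\sum_{z\in\ell_m\ZZ^3}\chi\Big(\frac{x-z}{\ell_{m+1}}\Big),\qquad
\varphi(x,\omega)=\eta+\Big(\frac12-\eta\Big)\prod_{m=1}^r\big(1-H_m(x-\omega)\big).
\]
The function $H_m$ is $\ZZ^3$-periodic and consists of $\ell_m^{-3}$ disjoint bumps per period. Hence $\eta\leq\varphi\leq1/2$, and for every $x$,
\[
\mathbb P\big(H_m(x-\omega)\neq0\big)\leq64\,\ell_m^9,\qquad \EE\|\nabla H_m(x-\omega)\|^2=\ell_mI.
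\]
By the first estimate, $\varphi(x,\omega)=1/2$ with probability at least $3/4$. So $1/8\leq k\leq1/4$, Assumption~\ref{as:1} holds with $\psi=2$, and $1\leq\|\bC\|_\infty\leq\log8$. By the second estimate and Minkowski's inequality,
\[
\sup_x\EE\|\nabla_x\varphi(x,\omega)\|^2\leq I\Big(\sum_m\sqrt{\ell_m}\Big)^2\leq V:=1+I.
\]
The printed assumptions and all the normalizations therefore hold, and \eqref{eq:printed} is bounded independently of $r$, $\eta$ and $n$. Fix an $r$ that exceeds the required multiple of this bound.

Consider any $\omega_1,\dots,\omega_r$. An axis-parallel cube of half-side $\ell_m$ contains one of half-side $\ell_{m+1}$ centered at a point of $\omega_m+\ell_m\ZZ^3$, and $\varphi(\cdot,\omega_m)=\eta$ on the smaller cube. Starting from a cube of half-side $\ell_1$ in $\cX$, we reach after $r$ steps a cube of half-side $\ell_{r+1}$ on which all $r$ features equal $\eta$. This cube meets the grid $\cX\cap\ell_{r+1}\ZZ^3$, which depends neither on the draw nor on $\eta$.

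Let $\mu=\nu$ be uniform on the $n$ points of this grid. All the entries of $\bK_\theta$ are at most $1$, and those of one row are at most $\eta$. With \eqref{eq:primal}, this gives for every draw
\[
Q_\theta\geq\log\frac1\eta,\qquad W_{\ve,c_\theta}\geq\frac1n\log\frac1\eta-2\log n,\qquad W_{\ve,c}\leq\log8.
\]
For small $\eta$ the printed bound on $Q_\theta$ fails. So does the inequality $|W_{\ve,c}-W_{\ve,c_\theta}|\leq3\delta/2$, which the two printed accuracies together imply.

\end{document}
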